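# An Exact Accuracy–Memorization Law for Conditional Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds on conditional mutual information (CMI) are often read as saying that accurate learners memorize. The attacks that justify this reading have been constructed one problem at a time. We prove that the reading is correct, with the exact constant, for every bounded loss on a countable example space. When the sample size is unrestricted, three numbers coincide: the least worst-case CMI, in bits, of a learner that is accurate with probability tending to one; the number of training examples that can be identified from every accurate learner; and the least number of examples that must be exempted from differential privacy. In particular, the optimal CMI is an integer. The law follows from a finite-sample dichotomy: at each distribution, a learner either exposes $k+1$ examples or is matched in accuracy, with polynomially more data, by a learner that is private for all but $k$ examples. Consequently, every class of VC dimension $d$ can be learned properly and agnostically, from polynomially many examples, with privacy for all but $2d$ of them. We also compute the number. It is $s$ for halfspaces in dimension $s$ at small error, and $\lceil((2\varepsilon)^{-1/2}-1)^2\rceil$ for the ridge problem on sign cubes at excess risk $\varepsilon$.

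## 1 Introduction

The CMI of Steinke and Zakynthinou (2020) measures how much a model reveals about which candidates of a supersample were used to train it. It bounds the generalization gap, and its lower bounds serve as evidence of memorization. Information need not identify anyone, however. A model may reveal a little about every example, or only a parity of many membership bits. When does unavoidable information mean that particular examples are exposed? And how many examples must lose their privacy?

Answers are known for specific problems (Table 1). Attias et al. (2024) prove CMI lower bounds for two convex losses and construct attacks on the same instances. Voitovych et al. (2025) construct tracers in $\ell_p$ geometries. Yueksel (2026) shows that, for linear predictors on sign cubes, information is forced even into the loss differences. All three use fingerprinting identities for the chosen distributions. In the other direction, privacy and compression give upper bounds on CMI (Steinke and Zakynthinou, 2020; Haghifam et al., 2021).

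**Table 1: What Accuracy Forces.**

| Work | Problems | Conclusion |
|---|---|---|
| Attias et al. (2024) | two convex losses | CMI and recall $\Omega(\varepsilon^{-1})$ or $\Omega(\varepsilon^{-2})$ |
| Voitovych et al. (2025) | linear losses in $\ell_p$ | recall $\Omega(n)$ for sample-optimal Euclidean learners |
| Yueksel (2026) | linear predictors, optimal $n$ | loss-difference CMI $\Theta(n)$ |
| This paper | every bounded loss, unrestricted $n$ | CMI, exposure and exemptions are equal |

We answer both questions without assumptions on the geometry of the loss or on the family of distributions. For every problem and accuracy $\varepsilon$ there is a number $\mathsf M(\varepsilon)\in\{0,1,2,\dots,\infty\}$ such that, for every failure probability $\beta\in(0,1)$,

$$\lim_{\varepsilon'\downarrow\varepsilon}\ \inf_{A\ (\varepsilon',\beta)\text{-accurate}}\ \sup_D\ \mathrm{CMI}_D(A)=(1-\beta)\,\mathsf M(\varepsilon).\tag{1}$$

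The infimum ranges over all sample sizes. Every accurate learner exposes $\mathsf M(\varepsilon)$ examples at some distribution, and some accurate learner is differentially private for all but $\mathsf M(\varepsilon)$ examples.

The paper makes four contributions.

- **A dichotomy** with polynomial overhead and no loss in the count (Theorem 3), which gives (1) and its two operational meanings (Theorem 4).
- **Consequences** (Section 4). CMI can be rounded down to an integer. A CMI lower bound that persists at polynomially larger sample sizes yields an attack. VC classes are privately learnable with $2d$ exemptions.
- **A proof by resampling** (Section 5). A stationary chain repeatedly replaces the training set while keeping the model fixed. Examples that survive for long are identifiable, and all the others can be replaced simultaneously.
- **Exact values** (Section 7) for smooth parametric classifiers and for the ridge problem. The second determines the sharp form of the $\Omega(1/\varepsilon)$ bound of Attias et al. (2024) at unrestricted sample size.

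### 1.1 Related Work

The case $k=0$ is close to known equivalences between privacy and stability under an independent redraw of the sample (Bun, Livni and Moran, 2020; Bun et al., 2023; Kalavasis et al., 2023; Moran, Schefler and Shafer, 2023). Those results describe when privacy is possible. Ours also counts what must be given up when it is impossible. Semi-private learning exempts a public sample fixed in advance (Beimel, Nissim and Stemmer, 2013; Alon, Bassily and Moran, 2019), whereas our learner chooses and announces the exempt examples. For VC classes, Hanneke and Wang (2026) attain the optimal realizable rate with evaluated CMI $O(d)$. Our observer sees the entire model.

The private step combines sample-and-aggregate (Nissim, Raskhodnikova and Smith, 2007) with the exponential mechanism (McSherry and Talwar, 2007), in the thresholded form used for sparse selection (Beimel, Nissim and Stemmer, 2013). Posterior resampling appears in proofs of the spread lemma (Mossel et al., 2022), and our lifetime estimate is of the kind used in Kac's recurrence lemma.

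## 2 Setting

We measure information in bits. A *problem* consists of a countable example space $\mathcal Z$, a measurable output space $\mathcal W$, a measurable loss $f:\mathcal W\times\mathcal Z\to[0,1]$, a family $\mathcal D$ of laws on $\mathcal Z$, and a benchmark $F_D^*$ for each $D\in\mathcal D$. Write $F_D(w)=\mathbb E_Df(w,Z)$. The benchmark may be the least risk in a comparison class, so both proper and improper learning are covered. Other bounded losses are covered by rescaling.

A learner $A$ on $m$ examples assigns a law $A(t)$ on $\mathcal W$ to each $t\in\mathcal Z^m$. It is *$(\varepsilon,\beta)$-accurate* if its output $W$ on an i.i.d. sample satisfies $\mathbb P(F_D(W)\le F_D^*+\varepsilon)\ge1-\beta$ for every $D\in\mathcal D$. Since $\mathcal Z$ is countable, the laws $A(t)$ have densities $a_t$ with respect to a common probability measure $\lambda$.

The supersample $\widetilde Z$ consists of $m$ pairs of independent draws from $D$. Independent fair bits $U_1,\dots,U_m$ select one training example from each pair, and $\mathrm{CMI}_D(A)=I(W;U\mid\widetilde Z)$.

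**Definition 1 (Exposure).** Let $N>m$ and $0<\gamma\le1/2$. Draw candidates $Y\sim D^N$ and an independent uniform injection $\pi:[m]\to[N]$. Put $T=Y\circ\pi$ and draw $W\sim A(T)$. The attack sees $(Y,W)$ and names the set

$$\widehat C=\Big\{j:P_j\ge1-\frac{\gamma}{8m}\Big\},\qquad P_j=\mathbb P(j\in\operatorname{im}\pi\mid Y,W).$$

Its probability of naming at least $k$ training examples and no other candidate is

$$\mathrm{Exp}_k(A,D;N,\gamma)=\mathbb P\big(\widehat C\subseteq\operatorname{im}\pi,\ |\widehat C|\ge k\big).$$

The posterior of $\pi$ is proportional to $a_{Y\circ\pi}(W)$, so the attack uses $A$ but not $D$.

**Definition 2 (Privacy with exemptions).** A learner on $n$ examples is *$(\varepsilon_{\rm DP},\delta)$-private with $k$ exemptions* if it also outputs a set $J\subseteq[n]$ with $|J|\le k$, and the following holds. For all datasets $S,S'$ that differ only at an index $i$, and every event $E\subseteq\{(J,w):i\notin J\}$,

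$$\mathbb P_S\big((J,W)\in E\big)\le e^{\varepsilon_{\rm DP}}\,\mathbb P_{S'}\big((J,W)\in E\big)+\delta.$$

Such a learner may publish the examples in $J$ verbatim. For $k=0$ this is differential privacy.

## 3 Main result

**Theorem 3 (Exposure or privacy).** *Let $A$ be a learner on $m$ examples. Let $k\ge0$ and $N>m$ be integers, let $0<\gamma\le1/2$, and let $\alpha,\beta,\delta\in(0,1)$. There is a number*

$$n_1\le\mathrm{poly}\big(N,1/\gamma,1/\alpha,\ln(1/\beta)\big)\cdot\ln(e/\delta),$$

*depending only on these numerical parameters, such that for every $n\ge2n_1$ some learner $A^*$ on $n$ examples has the following properties.*

1. *It is $(32n_1/n,\delta)$-private with $k$ exemptions.*
2. *At every law, $\mathrm{CMI}_D(A^*)\le k+512n_1^2/n+2n_1\delta$.*
3. *For every law $D$ and every real $c$, the outputs $W$ of $A$ and $W^*$ of $A^*$ satisfy at least one of*

$$\mathrm{Exp}_{k+1}(A,D;N,\gamma)\ge\mathbb P(F_D(W)\le c)-\gamma,\tag{2}$$

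$$\mathbb P(F_D(W^*)\le c+\alpha)\ge1-\beta.\tag{3}$$

The learner $A^*$ depends on neither $D$ nor $c$. The proof gives $n_1=\widetilde O(m^7N\gamma^{-4}\alpha^{-2})$.

Say that accuracy $\varepsilon$ *forces $k$ exposures* if there is $\varepsilon'>\varepsilon$ with the following property. For every learner $A$ on any number $m$ of examples, every $N>m$ and every $\gamma\in(0,1/2]$, some $D\in\mathcal D$ has

$$\mathrm{Exp}_k(A,D;N,\gamma)\ge\mathbb P(F_D(W)\le F_D^*+\varepsilon')-\gamma.$$

Say that *$k$ exemptions suffice* for accuracy $\varepsilon$ if, for all $\varepsilon'>\varepsilon$ and $\beta,\eta>0$, some $(\varepsilon',\beta)$-accurate learner on some number $n$ of examples is $(1,\eta/n)$-private with $k$ exemptions.

**Theorem 4 (Exact law).** *For any problem and $\varepsilon\ge0$, let $\mathsf M(\varepsilon)$ be the supremum of the numbers of exposures forced by accuracy $\varepsilon$. Then (1) holds for every $\beta\in(0,1)$, and $\mathsf M(\varepsilon)$ is the least number of exemptions that suffice.*

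*If $\mathsf M(\varepsilon)<\infty$, then for fixed $\varepsilon'>\varepsilon$, $\beta$ and $\varepsilon_{\rm DP}$, there are $(\varepsilon',\beta)$-accurate learners on $O(\ln(e/\delta))$ examples that are $(\varepsilon_{\rm DP},\delta)$-private with $\mathsf M(\varepsilon)$ exemptions.*

An infimum over an empty set is $\infty$.

**An Example.** For realizable thresholds on $\mathbb Q$, the usual learner outputs the leftmost positive example. When ties are unlikely, this identifies one example, while any of the others could be exchanged for a fresh one. Section 7 shows that $\mathsf M(\varepsilon)=1$ for small $\varepsilon$. Thus no learner avoids exposing an example, one exemption restores privacy for everyone else, and the optimal CMI is $1-\beta$ bits.

## 4 What the law means for CMI bounds and for privacy

**Corollary 5 (Rounding and attacks).** *Let $\alpha,\beta',\eta\in(0,1)$.*

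1. *Suppose that an $(\varepsilon,\beta)$-accurate learner on $m$ examples has CMI at most $(k+1)(1-\beta)-\eta$ at every law of $\mathcal D$. Then some $(\varepsilon+\alpha,\beta')$-accurate learner is $(\varepsilon_{\rm DP},\delta)$-private with $k$ exemptions and has CMI at most $k+\eta$. Its sample size is polynomial in $m$, $k$, $1/\eta$, $1/\alpha$, $1/\varepsilon_{\rm DP}$ and $\ln(1/(\beta'\delta))$.*
2. *Given $N>m$ and $\gamma$, there is $n$, polynomial in $N$, $1/\gamma$, $1/\eta$, $1/\alpha$ and $\ln(1/\beta')$, with the following property. If every $(\varepsilon+\alpha,\beta')$-accurate learner on $n$ examples has CMI greater than $k+\eta$ at some law, then every learner on $m$ examples satisfies (2) with $c=F_D^*+\varepsilon$ at some $D\in\mathcal D$.*

*Proof.* Choosing $\delta$ polynomially small and $n\ge1024n_1^2/\eta$ makes the bound of Theorem 3(2) at most $k+\eta$. For part 1, take $N=2m$ and choose $\gamma$ with $(k+1)\gamma+\gamma\log_2(4/\gamma)<\eta$. Lemma 9(c) below rules out (2) with $c=F_D^*+\varepsilon$ at every law of $\mathcal D$, so (3) holds there. For part 2, $A^*$ cannot be accurate, so (3) fails at some law. ∎

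By data processing, the premise of part 2 also follows from a lower bound on evaluated CMI or on summed loss-difference CMI. With $k=0$, part 1 says that worst-case CMI bounded below $1-\beta$ bits already implies private learnability.

For a binary class $\mathcal H$ with the zero–one loss, let $F_D^*=\inf_{h\in\mathcal H}F_D(h)$, and let $\Pi(N)$ be the largest number of labelings of $N$ points by $\mathcal H$.

**Corollary 6 (VC classes).** *Every class of VC dimension $d\ge1$ has a proper agnostic $(\varepsilon,\beta)$-accurate learner that is $(\varepsilon_{\rm DP},\delta)$-private with $2d$ exemptions. Its sample size is polynomial in $d$, $1/\varepsilon$, $1/\varepsilon_{\rm DP}$ and $\ln(1/(\beta\delta))$. Moreover, $\Pi(N)=o(N^{k+1})$ implies $\mathsf M(\varepsilon)\le k$ for all $\varepsilon\ge0$. In particular, $\mathsf M(\varepsilon)\le d$.*

*Proof.* Following Steinke and Zakynthinou (2020), well-order $\mathcal H$ and let $A$ return the first empirical risk minimizer. For a suitable $m=O(d/\varepsilon^2)$ with $m\ge d$, its excess risk is at most $\varepsilon/2$ with probability at least $3/4$.

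The output is the first hypothesis with its labeling of the candidates. Given $Y$, it therefore takes at most $\Pi(N)$ values, each of which determines $\widehat C$. Any fixed $k+1$ indices lie in $\operatorname{im}\pi$ with probability at most $(m/N)^{k+1}$. With the Sauer–Shelah lemma,

$$\mathrm{Exp}_{k+1}\le\Pi(N)(m/N)^{k+1}\le(em/d)^d(m/N)^{k+1-d}.$$

For $k=2d$ and $N=\lceil em^2/d\rceil$ this is at most $1/e$. So (2) fails with $\gamma=1/4$ and $c=F_D^*+\varepsilon/2$, and (3) holds with $\alpha=\varepsilon/2$. The learner of Section 5 returns an output of $A$ or a default, which we take in $\mathcal H$.

If $\Pi(N)=o(N^{k+1})$, the first inequality rules out (2) at every positive accuracy once $N$ is large. ∎

For comparison, general sample compression schemes have size $\widetilde O(d^2)$ (Cai et al., 2026), and proper ones can require $2^{\Omega(d)}$ examples (Hanneke and Shaeiri, 2026). Corollary 6 concerns a different requirement: the learner is approximate, and the rest of its message is private rather than short.

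**Remark (Tracers).** Exposure also gives a tracer that tests one point at a time. Fix a candidate list $y$ on which the attack does at least as well as on average, and let the data be uniform on its entries. Flag a point if it equals a named entry. Equal entries have equal posteriors and $|\widehat C|\le2m$, so the false-positive rate is at most $2m/N$. Sampling with replacement changes the success probability by at most $m^2/N$.

## 5 Proof of Theorem 3: one resampling chain and one private selection

### 5.1 Architecture

We attach to each training set and model a subset of the training examples, called the *core*. The attack identifies the core, and the model can be reproduced from the core and fresh data (Lemma 7). If accurate models often have small cores, a private selection finds one (Lemma 8). Lemma 9 converts both conclusions into information bounds.

Fix $A,D,N,\gamma$ and put

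$$L=\lceil64m^3/\gamma^2\rceil,\qquad n_b=L(N-m),\qquad\rho=(6LN^m)^{-L}.$$

### 5.2 The Core

**Lemma 7 (Core).** *To each $(t,w)$ with $a_t(w)>0$ one can assign, measurably, a set $C(t,w)\subseteq[m]$ with the following properties.*

*(a) In Definition 1, each of the events $\widehat C\not\subseteq\operatorname{im}\pi$ and $\pi(C(T,W))\not\subseteq\widehat C$ has probability at most $\gamma/4$.*

*(b) Fix $(t,w)$, and pool the entries of $t$ indexed by $C(t,w)$ with $n_b$ fresh draws from $D$. With probability at least $1/3$, some ordered $m$-tuple $t'$ of distinct items of this pool has $a_{t'}(w)\ge\rho\,a_t(w)$.*

Items are distinguished by their indices, even if their values coincide.

*Proof.* **Step 1: A Stationary Chain.** A *refresh* of $(t,w)$ adds $N-m$ fresh draws to the entries of $t$. It then chooses an ordered tuple $t'$ of $m$ distinct items with probability proportional to $a_{t'}(w)$, and discards the other items. The model $w$ stays fixed. Let $s_i^{(\ell)}(t,w)$ be the probability that the $i$th item of $t$ survives $\ell$ successive refreshes.

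In Definition 1, draw $\pi'$ from the posterior of $\pi$, independently given $(Y,W)$. The candidates outside $\operatorname{im}\pi$ are i.i.d. and independent of $(T,W)$. Hence the passage from $T$ to $T'=Y\circ\pi'$ is a refresh. The law of $(Y,W,\pi,\pi')$ is symmetric in $\pi$ and $\pi'$. We obtain three facts:

- $(T',W)$ has the law of $(T,W)$.
- Given $(T',W)$, the $i$th item of $T'$ is fresh with probability $1-s_i^{(1)}(T',W)$.
- $s_i^{(1)}(T,W)=\mathbb E[P_{\pi(i)}\mid T,W]$.

**Step 2: Lifetimes.** Run the chain $T_0=T,T_1,T_2,\dots$, and let $u_\ell$ be the expected number of items common to $T_0$ and $T_\ell$. Let $d_\ell$ be the expected number of items that are fresh in $T_1$ and still present in $T_{1+\ell}$.

Discarded items never return, so stationarity gives $u_\ell=u_{\ell+1}+d_\ell$. Thus $\sum_\ell d_\ell\le m$. The sequence $d_\ell$ is nonincreasing, so $d_L\le m/L$. Given $(T_1,W)$, the later refreshes are independent of the first. Therefore

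$$\mathbb E\sum_{i=1}^m\big(1-s_i^{(1)}(T,W)\big)\,s_i^{(L)}(T,W)=d_L\le\frac mL.\tag{4}$$

Define $C(t,w)=\{i:s_i^{(L)}(t,w)\ge1/(2m)\}$.

**Step 3: Identification.** By (4) and the third fact of Step 1,

$$\mathbb E\sum_{i\in C(T,W)}(1-P_{\pi(i)})\le\frac{2m^2}L.$$

An unnamed core item contributes more than $\gamma/(8m)$ to this sum. So the probability that there is one is at most $16m^3/(\gamma L)\le\gamma/4$.

Also $\sum_jP_j=m$, which gives $|\widehat C|\le2m$. Given $(Y,W)$, the probability of naming a nonmember is therefore at most $\sum_{j\in\widehat C}(1-P_j)\le\gamma/4$. This proves (a).

**Step 4: Replacement.** Use the $n_b$ fresh draws for $L$ refreshes of $(t,w)$. By a union bound, the probability that some item outside the core survives is at most $1/2$.

Each refresh chooses among at most $N^m$ tuples, including the current one. It therefore multiplies the density by less than $(6LN^m)^{-1}$ with probability at most $1/(6L)$. The final tuple thus satisfies (b) with probability at least $1-1/2-1/6$. ∎

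### 5.3 The Private Selection

**Lemma 8 (Selection from small cores).** *There is a learner on $n_1$ examples, independent of $D$ and $c$, that is $(\ln16,\delta)$-private with $k$ exemptions and satisfies (3) whenever*

$$\mathbb P\big(F_D(W)\le c,\ |C(T,W)|\le k\big)\ge\gamma/2.\tag{5}$$

*Proof.* **Step 1: The Learner.** Put

$$\beta_0=\beta/8,\quad r=\Big\lceil\frac4\gamma\ln\frac1{\beta_0}\Big\rceil,\quad n_0=4rm,\quad Q=2^{n_0}(n_0+n_b)^m,\quad\rho_1=\rho\gamma/8,$$

$$\Lambda=\ln\frac{11Q}{\rho_1\beta_0^2\delta},\qquad v=\lceil8\Lambda/\alpha^2\rceil,\qquad R=\lceil2v+18\Lambda\rceil.$$

Split $n_1=n_0+4Rn_b+v$ examples into a pool of size $n_0$, then $4R$ blocks of size $n_b$, then a validation set of size $v$. This $n_1$ satisfies the bound of Theorem 3.

Activate each pool index independently with probability $1/2$. For a set $J$ of at most $k$ active indices and a block $b$, define

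$$q_b^J(w)=\sum_t a_t(w),$$

where $t$ ranges over ordered $m$-tuples of distinct items from $J$ and block $b$. Order these values pointwise as $q_{(1)}^J\ge\dots\ge q_{(4R)}^J$, and put

$$h^J(w)=\sum_{\ell=1}^Re^{\ell-R}q_{(\ell)}^J(w).$$

Let $V(w)$ be the sum of the losses of $w$ on the validation set. Let $\Gamma$ be the measure with weight $e^{-\alpha V(w)}h^J(w)\lambda(dw)$ on $(J,w)$, plus a point mass $Z_0=e^{1-R}Q/\delta$ at a default $(\varnothing,w_0)$. The learner samples from $\Gamma$, normalized.

We will use the measure $\nu=\sum_Jh^J\lambda$. We have $\int q_{(\ell)}^J\,d\lambda\le4R(n_0+n_b)^m/\ell$ and $R/\ell\le R-\ell+1$, so

$$\nu(\mathcal W)\le4Q\sum_{j\ge0}(j+1)e^{-j}\le11Q.\tag{6}$$

**Step 2: Privacy.** Suppose first that an example of block $b$ changes. Fix the active set and mark the new quantities with primes. Then $q'_{(\ell)}\le q_{(\ell-1)}$ for $\ell\ge2$, and $q'_{(1)}\le q_{(1)}+q'_b$. Hence

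$$h'^J\le4h^J+e^{1-R}q_b'^J,\qquad\Gamma'(E)\le4\Gamma(E)+\delta Z_0.$$

Apply the first inequality with the datasets exchanged. As the default mass is unchanged, the total mass of $\Gamma$ is at most four times that of $\Gamma'$. After normalization, $\mathbb P'(E)\le16\,\mathbb P(E)+\delta$.

Changing a validation example multiplies each weight by a factor in $[e^{-\alpha},e^\alpha]$, and each probability by at most $e^2$.

Finally, let $i$ be a pool index and $E\subseteq\{i\notin J\}$. Fix the activation of the other indices. Let $p_0$ be the probability of $E$ when $i$ is inactive, which does not depend on example $i$. Activating $i$ leaves $\Gamma(E)$ unchanged and cannot decrease the total mass. So the probability of $E$ lies in $[p_0/2,p_0]$ for every value of example $i$.

**Step 3: Weight on Accurate Models.** Assume (5). We may take $0\le c\le1$. Let $G=\{w:F_D(w)\le c\}$.

By Hoeffding's inequality, at least $rm$ pool indices are active, except with probability $e^{-n_0/8}\le\beta_0$. Divide the first $rm$ of them into $r$ independent samples of size $m$. For such a sample $t$, let

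$$\Omega_t=\{w\in G:a_t(w)>0,\ |C(t,w)|\le k\}.$$

By (5), $A(t)(\Omega_t)\ge\gamma/4$ with probability at least $\gamma/4$. So one of the $r$ samples has this property, except with probability $\beta_0$. Fix it. The blocks are independent of this choice.

For $w\in\Omega_t$, let $J$ be the pool indices of $C(t,w)$. By Lemma 7(b), each block independently satisfies $q_b^J(w)\ge\rho a_t(w)$ with probability at least $1/3$. Except with probability $e^{-R/18}$, at least $R$ of the $4R$ blocks do so, and then $h^J(w)\ge\rho a_t(w)$.

By Fubini's theorem and Markov's inequality, this holds on at least half of the $A(t)$-mass of $\Omega_t$, except with probability $2e^{-R/18}\le\beta_0$. Thus $\nu(G)\ge\rho_1$ with probability at least $1-3\beta_0$.

**Step 4: Validation.** Condition on such a $\nu$, which is independent of the validation set. The average of $V$ under $\nu(\cdot\mid G)$ is a sum of $v$ independent variables in $[0,1]$ with means at most $c$. Hoeffding's and Jensen's inequalities give

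$$\int_Ge^{-\alpha V}d\nu\ge\rho_1e^{-\alpha v(c+\alpha/4)},\tag{7}$$

except with probability $e^{-v\alpha^2/8}\le\beta_0$.

Hoeffding's lemma gives $\mathbb Ee^{-\alpha V(w)}\le e^{-\alpha vF_D(w)+\alpha^2v/8}$. By (6) and Markov's inequality, except with probability $\beta_0$,

$$\int_{\{F_D>c+\alpha\}}e^{-\alpha V}d\nu\le\frac{11Q}{\beta_0}e^{-\alpha v(c+\alpha)+\alpha^2v/8}.\tag{8}$$

The ratio of the bound in (8) to that in (7) is $11Qe^{-5\alpha^2v/8}/(\rho_1\beta_0)\le\beta_0$. The ratio of $Z_0$ to the bound in (7) is at most $Qe^{1+2v-R}/(\delta\rho_1)\le\beta_0$. The total probability of an output with risk above $c+\alpha$ is therefore at most $7\beta_0<\beta$. ∎

### 5.4 The Transfer Lemma

The following estimates adapt standard arguments and are proved in Appendix A.

**Lemma 9 (Transfer).**

*(a) Let a learner on $n_1$ examples be $(\varepsilon_{\rm DP},\delta)$-private with $k$ exemptions. Run it on a uniform ordered subsample of $n\ge2n_1$ examples, and put $q=n_1/n$. The resulting learner is $(\ln(1+2qe^{\varepsilon_{\rm DP}}),\,q\delta)$-private with $k$ exemptions.*

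*(b) A learner on $n$ examples that is $(\varepsilon_{\rm DP},\delta)$-private with $k$ exemptions has CMI at most $k+n(e^{\varepsilon_{\rm DP}}-1)^2/2+2n\delta$.*

*(c) Every learner on $m$ examples satisfies $\mathrm{CMI}_D(A)\ge k\,\mathrm{Exp}_k(A,D;2m,\gamma)-\gamma\log_2(4/\gamma)$.*

### 5.5 Assembly

*Proof of Theorem 3.* Let $A^*$ run the learner of Lemma 8 on a subsample. This preserves the law of the model on i.i.d. data. Lemma 9(a) and (b) give parts 1 and 2.

If (5) holds, Lemma 8 gives (3). Otherwise the core has at least $k+1$ elements with probability at least $\mathbb P(F_D(W)\le c)-\gamma/2$, and Lemma 7(a) gives (2). ∎

*Proof of Theorem 4.* Suppose that $k$ exposures are forced. For $\varepsilon'$ close to $\varepsilon$, Lemma 9(c) shows that every $(\varepsilon',\beta)$-accurate learner has worst-case CMI at least $k(1-\beta-\gamma)-\gamma\log_2(4/\gamma)$. Letting $\gamma\downarrow0$ proves the lower bound in (1), including when $\mathsf M(\varepsilon)=\infty$.

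Now let $k=\mathsf M(\varepsilon)<\infty$. Since $k+1$ exposures are not forced, for each $\varepsilon'>\varepsilon$ there are $A,N,\gamma$ for which (2) fails at every $D\in\mathcal D$ with $c=F_D^*+\varepsilon'$. Theorem 3 gives $(\varepsilon'+\alpha,\beta')$-accurate private learners with $k$ exemptions, for all $\alpha,\beta'$, on $O(\ln(e/\delta))$ examples. As $\delta\ln(e/\delta)\to0$, $k$ exemptions suffice.

With $\delta$ small and $n$ large, these learners have CMI arbitrarily close to $k$ or smaller. For $\beta'<\beta$, run one with probability $(1-\beta)/(1-\beta')$ and otherwise return a default. Conditioning on this independent coin multiplies the CMI bound by the same factor. Letting $\beta'\downarrow0$ gives the upper bound in (1).

Finally, suppose that $k'$ exemptions suffice. Lemma 9(a) and (b), with $n\to\infty$ and $\eta\downarrow0$, bound the left side of (1) by $k'$ for every $\beta$. Hence $k'\ge\mathsf M(\varepsilon)$. ∎

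## 6 The hypotheses are needed

The learner must be allowed to choose the exempt examples. If they are fixed in advance, agnostic learning of thresholds needs $\Omega(1/\varepsilon)$ of them (Alon, Bassily and Moran, 2019), whereas one chosen example suffices by Corollary 6.

The observation in (1) also cannot be replaced by individual loss differences. Let $X_i$ be the difference between the model's losses on the two candidates of pair $i$.

**Proposition 10 (Loss differences can reveal less).** *For every binary class of finite VC dimension and all $\varepsilon,\beta,\eta>0$, some learner is $(\varepsilon,\beta)$-accurate on the realizable laws and satisfies $\sum_iI(X_i;U_i\mid\widetilde Z)\le\eta$ at every law.*

The proof, in Appendix B, uses randomized prediction as in Dwork and Feldman (2018). For the classes of Proposition 11 below, accuracy therefore forces a fixed number of bits into the model while the summed loss-difference CMI can vanish. This contrasts with the theorem of Yueksel (2026) for proper linear predictors at the optimal sample size.

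## 7 Exact values

Both propositions are proved in Appendix C.

**Proposition 11 (One bit per parameter).** *Let $\mathcal H$ consist of the classifiers $x\mapsto\mathbf 1\{g(\theta,x)>0\}$ on $\mathbb Q^s$, where $g:\mathbb R^p\times\mathbb R^s\to\mathbb R$. Let $\mathcal D$ contain all realizable laws of finite support.*

1. *If $\{g>0\}$ is semialgebraic, then $\mathsf M(\varepsilon)\le p$.*
2. *Suppose that $g$ vanishes at $(\theta_0,x_1),\dots,(\theta_0,x_r)$ and is $C^1$ near these points. If its $x$-gradients there are nonzero and its $\theta$-gradients are linearly independent, then $\mathsf M(\varepsilon)\ge r$ for $\varepsilon<1/(32r)$.*
3. *For affine halfspaces, $\mathsf M(\varepsilon)=s$ whenever $\varepsilon<1/(32s)$.*

Part 1 covers ReLU networks with $p$ parameters, whatever their depth.

For the second value, take $f(\theta,z)=\|\theta-z\|^2/2$ on the unit ball of $\ell_2$, with $F_D^*$ the least risk. Let $\mathcal D$ consist of the product laws on the cubes $\{\pm1/\sqrt d\}^d$, for all $d$. Up to an additive constant, this is the ridge loss studied by Attias et al. (2024) and Yueksel (2026). The excess risk at a law with mean $\mu$ is $\|\theta-\mu\|^2/2$.

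**Proposition 12 (The ridge problem).** *For $0<\varepsilon\le1/2$,*

$$\mathsf M(\varepsilon)=\Big\lceil\Big(\frac1{\sqrt{2\varepsilon}}-1\Big)^2\Big\rceil.$$

This is the inverse of the minimax risk of Hodges and Lehmann (1950) for a Bernoulli mean, after rescaling. In unbounded dimension, an unlimited supply of protected examples therefore gives no improvement in worst-case accuracy over the expected risk attainable from the exempt examples alone.

## 8 Limitations and outlook

The dichotomy has a large polynomial overhead. It therefore does not decide whether a model can have CMI $O(d)$ at the optimal realizable sample size for every VC class. Neither the attack nor the private learner is computationally efficient in general.

Theorem 4 is a worst-case statement, and the hard law may depend on the learner and its sample size. The lower bounds of Section 7 use precision or dimension that grows with that sample size. The optimal overhead in Theorem 3 and a combinatorial formula for $\mathsf M$ on all binary classes remain open.

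## A Proof of Lemma 9

**(a)** Let $\tau:[n_1]\to[n]$ be the sampling injection, so that the output is $(\tau(J),W)$. Let $S,S'$ differ at $i$, and let $E$ be an event on which $i$ is not exempt. Write $p_0$ for the probability of $E$ given $i\notin\operatorname{im}\tau$. It is the same for both datasets.

If $\tau(a)=i$, replace $\tau(a)$ by a uniform unused index to obtain $\tau'$. This injection is uniform among those that avoid $i$. The event $E$ requires $a\notin J$, in which case $\tau(J)=\tau'(J)$. Privacy at position $a$ therefore gives

$$\mathbb P_S(E\mid i\in\operatorname{im}\tau)\le e^{\varepsilon_{\rm DP}}p_0+\delta.$$

Hence $\mathbb P_S(E)\le(1-q+qe^{\varepsilon_{\rm DP}})p_0+q\delta$, while $\mathbb P_{S'}(E)\ge(1-q)p_0$. The claim follows from $q\le1/2$.

**(b)** Let $O=(J,W)$. As the bits are independent,

$$I(O;U\mid\widetilde Z)\le\sum_iI(O;U_i\mid U_{-i},\widetilde Z).$$

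Fix the conditioning variables. Let $p_0,p_1$ be the densities of $O$ for the two values of $U_i$, and put $x=(p_0-p_1)/(p_0+p_1)$. With $h_2$ the binary entropy, $1-h_2((1+x)/2)$ is a power series in $x^2$ with no constant term and nonnegative coefficients summing to one. So the information is at most

$$\int x^2\,\frac{p_0+p_1}2.\tag{9}$$

The set $\{i\in J\}$ contributes at most its probability. On its complement, let

$$\xi=(p_0-e^{\varepsilon_{\rm DP}}p_1)_++(p_1-e^{\varepsilon_{\rm DP}}p_0)_+.$$

Privacy gives $\int\xi\le2\delta$ there. Also $\xi\le p_0+p_1$ and $|x|\le(e^{\varepsilon_{\rm DP}}-1)/2+\xi/(p_0+p_1)$. Thus the complement contributes at most $(e^{\varepsilon_{\rm DP}}-1)^2/2+2\delta$. Average, sum over $i$, and use $|J|\le k$.

**(c)** Shuffle the $2m$ candidates by an independent uniform permutation. This produces the experiment of Definition 1. From $\widehat C$, form a law $\widehat P$ on the bits. It gives weight $1-\gamma$ to the uniform law on vectors that select every named candidate, and weight $\gamma$ to the uniform law on all vectors. If no vector selects every named candidate, take $\widehat P$ uniform.

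If all named candidates are members, then $\widehat P(U)\ge(1-\gamma)2^{|\widehat C|-m}$. Otherwise $\widehat P(U)\ge\gamma2^{-m}$, and this case has probability at most $\gamma$ by Lemma 7(a). Therefore

$$\mathrm{CMI}_D(A)\ge m+\mathbb E\log_2\widehat P(U)\ge k\,\mathrm{Exp}_k+\log_2(1-\gamma)-\gamma\log_2(1/\gamma).$$

Finally, $\log_2(1-\gamma)\ge-2\gamma$. ∎

## B Proof of Proposition 10

Assume $\varepsilon,\beta<1$ and put $\zeta=\varepsilon\beta$. Choose a learner on $m$ examples with expected realizable risk at most $\zeta/2$. Given $n\ge m$ examples, define the model independently at each domain point. With probability $\zeta$, use a fair label. Otherwise use the chosen learner's prediction from a new random subsample of size $m$. The expected risk is at most $\zeta$, so Markov's inequality gives the required accuracy.

Fix $\widetilde Z$ and $U_{-i}$. The predictions on pair $i$ have at most four possible outcomes, each of probability at least $\zeta^2/4$ under either value of $U_i$. Changing $U_i$ changes each probability by at most $2m/n$. By (9), these predictions carry at most $16m^2/(n^2\zeta^2)$ bits about $U_i$.

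They determine $X_i$, and $U_i$ is independent of $(U_{-i},\widetilde Z)$. Hence $\sum_iI(X_i;U_i\mid\widetilde Z)\le16m^2/(n\zeta^2)$, which tends to zero. ∎

## C Proofs for Section 7

### C.1 Proof of Proposition 11

A family of $O(N)$ polynomials of bounded degree in $p$ variables has $O(N^p)$ sign patterns (Pollack and Roy, 1993). Corollary 6 therefore gives part 1. Affine halfspaces have $\Pi(N)=O(N^s)$, and part 2 applies to $s$ affinely independent points of a hyperplane. So it remains to prove part 2.

**Independent Thresholds.** Choose $u_j$ with $\langle\nabla_xg(\theta_0,x_j),u_j\rangle=1$, and choose $e_1,\dots,e_r$ dual to the $\theta$-gradients. Fix $K$. For $a\in[K]$ and $t\in\{0,\dots,K\}^r$, as $\zeta\downarrow0$,

$$g\Big(\theta_0-\zeta\sum_i(t_i+\tfrac12)e_i,\ x_j+\zeta au_j\Big)=\zeta(a-t_j-\tfrac12)+o(\zeta).$$

For small $\zeta$, all these finitely many signs agree with their leading terms. They persist when the points are moved to nearby rational points. Thus $\mathcal H$ realizes arbitrary thresholds on $r$ separate copies of $[K]$, for every $K$.

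**A Hard Prior.** We use the following theorem of Alon, Livni, Malliaris and Moran (2019). There is $c_0>0$ such that any possibly improper $(1/16,1/16)$-accurate learner for realizable thresholds on $[K]$ that uses $n'$ examples and is $(0.1,c_0/(n'^2\ln n'))$-private has $n'=\Omega(\log^*K)$.

Suppose $\mathsf M(\varepsilon)<r$. By Theorem 4, there is a $(1/(32r),1/2)$-accurate learner $B$ on $n=O(\ln(e/\delta))$ examples that is $(0.1,\delta)$-private with $r-1$ exemptions.

Let $\mathcal A$ be the compact convex set of $(0.1,2\delta)$-private algorithms on $n$ examples from $[K]\times\{0,1\}$, with outputs in $\{0,1\}^K\cup\{\bot\}$. Call an output successful if it is a classifier of error at most $1/32$.

If $\delta$ is small and $K$ is then chosen large, no member of $\mathcal A$ succeeds with probability at least $1/(4r)$ at every realizable law. Otherwise, run it on $16r$ disjoint samples and select among the outputs by the exponential mechanism on $O(\ln(2r))$ further examples. This gives a $(1/16,1/16)$-accurate, $(0.1,2\delta)$-private learner on $O(\ln(e/\delta))$ examples, contradicting the cited theorem.

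By compactness, finitely many laws witness this failure for all of $\mathcal A$. The minimax theorem gives a prior on these laws under which every member of $\mathcal A$ has success probability less than $1/(4r)$.

**Reduction.** Draw $D_1,\dots,D_r$ independently from this prior, place them on the $r$ copies, and run $B$ on their uniform mixture. With probability at least $1/2$, the output succeeds on every copy. Some copy contains no exempt example. So for some fixed $j$, with probability at least $1/(2r)$, the output succeeds on copy $j$ and exempts none of its examples.

Define an algorithm for a single copy as follows. It draws the other laws from the prior and assigns each sample index a uniform copy. It fills the indices assigned to $j$ from its input and simulates the rest. It runs $B$ and returns $\bot$ if an index assigned to $j$ is exempt. Otherwise it returns the restriction to copy $j$ with probability $1/2$, and $\bot$ with probability $1/2$. Its success probability under the prior is at least $1/(4r)$.

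Events that exclude $\bot$ satisfy the $(0.1,\delta)$ privacy inequality by Definition 2. Let $y,y'\le1/2$ be the probabilities of an output other than $\bot$ on neighboring inputs. Then

$$y'-y\le(1-e^{-0.1})y'+\delta\le(e^{0.1}-1)(1-y')+\delta,$$

so $\{\bot\}$ satisfies the same inequality. The algorithm belongs to $\mathcal A$, a contradiction. ∎

### C.2 Proof of Proposition 12

We show that $\mathsf M(\varepsilon)\le k$ exactly when $2\varepsilon\ge(1+\sqrt k)^{-2}$.

**Upper Bound.** For $k=0$, return zero. For $k\ge1$, use $k$ examples and return $W=\sum_iZ_i/(k+\sqrt k)$. Then

$$\mathbb E\|W-\mu\|^2=\frac{k(1-\|\mu\|^2)+k\|\mu\|^2}{(k+\sqrt k)^2}=\frac1{(1+\sqrt k)^2}\le2\varepsilon.$$

For $\varepsilon'>\varepsilon$, the excess risk is at most $\varepsilon'$ with probability at least $1-\varepsilon/\varepsilon'$, at every law. This learner cannot expose $k+1$ examples. Taking $\gamma<1-\varepsilon/\varepsilon'$ shows that $k+1$ exposures are not forced.

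**Lower Bound.** Let an $(\varepsilon',\beta)$-accurate learner on $n$ examples be $(1,\eta/n)$-private with $k$ exemptions. Fix $\kappa>0$. Draw the mean as $\mu=p/\sqrt d$, where the variables $(1+p_j)/2$ are independent with law $\mathrm{Beta}(\kappa/2,\kappa/2)$. For a fixed $J_0\subseteq[n]$,

$$\mu_{J_0}:=\mathbb E[\mu\mid Z_{J_0}]=\frac{\sum_{i\in J_0}Z_i}{\kappa+|J_0|},\qquad\mathbb E\|\mu-\mu_{J_0}\|^2=\frac\kappa{(\kappa+1)(\kappa+|J_0|)}.$$

The case $J_0=[n]$ gives the fingerprinting identity of Steinke and Ullman (2017): every bounded randomized statistic $\Phi$ of the sample satisfies $\mathbb E\langle\Phi,\sum_i(Z_i-\mu)\rangle=\kappa\,\mathbb E\langle\Phi,\mu\rangle$. Rearranging,

$$(\kappa+|J_0|)\,\mathbb E\langle\Phi,\mu-\mu_{J_0}\rangle=\sum_{i\notin J_0}\mathbb E\langle\Phi,Z_i-\mu\rangle.$$

Take $\Phi=\mathbf 1\{J=J_0\}(W-\mu_{J_0})$ and sum over $J_0$. This gives

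$$\mathbb E\langle W-\mu_J,\mu-\mu_J\rangle\le\frac1\kappa\sum_i\mathbb E\big[\mathbf 1\{i\notin J\}\,|\langle W-\mu_J,Z_i-\mu\rangle|\big].\tag{10}$$

The $i$th integrand is at most $4$ and vanishes when $i$ is exempt. Compare it with the same function of the output obtained after replacing $Z_i$ by a fresh draw. In that run, $W-\mu_J$ is independent of $Z_i$ given $\mu$ and has norm at most $2$. The covariance of $Z_i$ is at most $I/d$. Privacy therefore bounds the $i$th expectation in (10) by $2e/\sqrt d+4\eta/n$. It follows that

$$2\varepsilon'+4\beta\ge\mathbb E\|W-\mu\|^2\ge\mathbb E\min_{|J_0|\le k}\|\mu-\mu_{J_0}\|^2-\frac2\kappa\Big(\frac{2en}{\sqrt d}+4\eta\Big).$$

Let $d\to\infty$ with $n$ fixed. Each of the finitely many squared norms is an average of $d$ bounded i.i.d. variables, so the expected minimum tends to $\kappa/((\kappa+1)(\kappa+\min\{k,n\}))$. Now let $\varepsilon'\downarrow\varepsilon$ and $\beta,\eta\downarrow0$. We obtain

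$$2\varepsilon\ge\sup_{\kappa>0}\frac\kappa{(\kappa+1)(\kappa+k)}=\frac1{(1+\sqrt k)^2}.$$

Theorem 4 completes the proof. ∎
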